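# Loosening the BOA: Tight Bounds for Heterogeneous GPU Rental with Monotonically Changing Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

BOA, the policy of Li et al. (2026), rents cloud GPUs for a stream of training jobs under a time-average budget. When there are several GPU types and rescaling takes time, BOA pins each job to one type and fixes its allocations in advance. We determine the worst-case cost of both restrictions.

Suppose that GPUs are divisible, that types differ only in speed and price, and that jobs become more parallelizable as they train, up to $K$ GPUs. Give the scheduler a fixed multiple $\beta>1$ of a clairvoyant scheduler's budget. Pinning inflates average job completion time (JCT) by a factor $\Theta(K)$ even when rescaling is free. Allocations that are fixed in advance but may change type lose $(1+o(1))\frac{\beta}{\beta-1}\frac{\ln K}{\ln\ln K}$. The best online policy loses $\Theta(\log\log K)$, and a new policy, Ladder, attains this order with no extra budget. Ladder only needs relative speeds to change monotonically, by a factor of at most $K$. Without monotonicity, no bounded factor is possible at the same budget, even with two nearly identical GPU types.

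## 1 Introduction

An organization that trains models in the cloud must decide which GPUs to rent for each job, and how many. Li et al. [1] study this *GPU rental problem*: minimize average JCT subject to a limit on long-run spending. They prove that when rescaling is free, an optimal policy reads each job's allocation from a table indexed by the job's class and training epoch.

Real rescaling takes up to minutes, during which the GPUs are billed. For this setting, their BOA policy keeps the table and also pins each job to a single GPU type. They report that pinning cost at most 5% on their workloads, and they note that tables may no longer be optimal. We ask how much a better scheduler could gain.

**Why heterogeneous rental is hard.** The best GPU type changes as a job trains. Suppose a slow GPU has speed 1 and hourly price 1, and a fast GPU has speed 8 and hourly price 64. A job has 8 units of serial work, followed by 64 units that parallelize over up to 64 GPUs. One fast GPU followed by 64 slow ones finishes the job in 2 hours at cost 128.

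Pinned to the slow type, the job takes at least 9 hours and costs at least 72. Pinned to the fast type, it costs at least 576. At an average cost of 128, at most one job in nine can use the fast type, so average JCT is at least 8 hours. Migration is therefore valuable. But it pays only if the new allocation stays useful for long enough, and the scheduler does not know how long each epoch will last.

**Our results.** We compare each family of policies with a clairvoyant policy that knows the work in every epoch. Under the assumptions in the abstract, with any number of GPU types and a fixed budget factor $\beta>1$, the worst-case losses are as follows.

| Family of policies | Factor lost in average JCT |
|---|---|
| Pinned tables (BOA), with free rescaling | $\Theta(K)$ |
| Tables that may change GPU type | $(1+o(1))\frac{\beta}{\beta-1}\frac{\ln K}{\ln\ln K}$ |
| All online policies | $\Theta(\log\log K)$, also at $\beta=1$ |

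Lifting each of BOA's two restrictions thus gives an exponential improvement, and no online policy improves the order further.

**Contributions.**

- We find the exact tradeoff between budget and JCT for pinned tables with free rescaling (Section 4.1).
- With $H$ GPU types and monotone relative speeds, we show that tables guarantee JCT factor $\alpha$ at budget factor $\beta$ exactly when $H/\alpha+1/\beta\le1$ (Section 4.2).
- Under the same monotonicity, we determine the best online factor up to constants for every $H$ and $K$, and attain it at the same budget (Sections 4.3 and 5).
- We show that monotonicity cannot be dropped from the same-budget guarantee (Section 4.4).

## 2 Background

### 2.1 Workloads

Statistical efficiency tends to rise during training, so later epochs benefit more from additional GPUs [1, 4]. In [1], this observation motivates dividing jobs into epochs, but the analysis does not use the direction of the change. Our upper bounds with rescaling rest on that direction.

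### 2.2 Prior Work: Existing Guarantees Do Not Apply

**Prior work on GPU rental.** Tables are optimal under a time-average budget [1, 2] and asymptotically optimal in large fixed clusters [3]. All of these theorems assume free rescaling, and the heterogeneous one allows a change of type in every epoch. Our results do not contradict them.

**Approach 1: Metrical task systems.** Choosing among $n$ states with equal switching costs has randomized competitive ratio $\Theta(\log n)$ [5]. Refined bounds confine the logarithmic factor to the switching cost [6]. Here, switching costs money, so this factor would still fall on the budget.

**Approach 2: Experts with switching costs.** Daniely and Mansour [7] obtain regret $\tilde O(\sqrt{pu})$ on every interval of length $u$ when a switch costs $p$. In our problem the scheduler chooses $p$ through its rate of spending, and spending slowly adds delay $u/p$. Balancing the two terms gives $u^{2/3}$. Keeping the same budget requires regret of order $\sqrt u$.

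**Ideas we borrow.** Ladder's lowest level is a continuous form of weight sharing [8, 9], analyzed with a shifted logarithmic potential as in [6]. Its geometric increase in spending resembles doubling strategies for multislope ski rental (see [10]). Lemma A.1 is a speedup-efficiency inequality in the spirit of [11], and the monotonicity of minimizers is standard [12]. Multiscale random inputs were used for switching-cost lower bounds in [13].

## 3 Our Model

**Allocations.** There are at most $H$ GPU types, with hourly prices $c_h$. An *allocation* $A=(h,k)$ consists of a type and a *width* $k>0$. Its price is $q(A)=c_hk$.

**Training jobs.** Jobs belong to finitely many classes, and we suppress the class index. A job passes through epochs $1,\dots,\ell$. Epoch $j$ has random work $X_j>0$ with finite mean, which allocation $A$ processes at speed $s_j(A)$. As a function of $k$, speed is continuous, concave, nondecreasing, bounded, and zero exactly at $k=0$.

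**Rescaling.** A job runs in *stints*. Each stint, including the first, holds one allocation $A$ for a rescaling time $r$ without progress and then for some running time $t$. It lasts $r+t$ and costs $q(A)(r+t)$. The constant $r$ may depend on the class.

**Policies.** All policies know the speed functions and work distributions, and may randomize.

- A *clairvoyant* policy sees every $X_j$ when the job arrives.
- An *online* policy sees only the job's history and current epoch.
- A *table* fixes the allocation for every epoch when the job arrives.
- A *pinned table* is a table that uses one GPU type per job.

The heterogeneous BOA policy of [1, Section 4.3] is a pinned table.

**Cost-performance tradeoff.** Let $T$ and $C$ be a job's expected JCT and expected cost. As in [1], we account for spending job by job, so the budget used at arrival rate $\lambda$ is $\lambda C$.

**Definition 3.1.** A family of policies is *$(\alpha,\beta)$-competitive* on a set of workloads if, for every such workload, every clairvoyant policy with finite $(T^*,C^*)$, and every $\delta>0$, some member of the family has $T\le(\alpha+\delta)T^*$ and $C\le(\beta+\delta)C^*$.

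We call the clairvoyant policy the *benchmark*. Necessarily $\alpha,\beta\ge1$.

**Definition 3.2.** A workload is *$K$-ordered* if, in each class and for all allocations $A,B$, the ratio $s_j(A)/s_j(B)$ is monotone in $j$ and changes by a total factor of at most $K$.

It is *$K$-related* if $s_j(h,k)=v_h\sigma_j(k)$, where $\sigma_j(k)=k$ for $k\le1$, $\sigma_j$ is constant for $k\ge K$, and $\sigma_{j+1}(k)/\sigma_j(k)$ is nondecreasing in $k$.

Related workloads are those described in the abstract. Every $K$-related workload is $K$-ordered, because $1\le\sigma_\ell/\sigma_1\le K$. We omit $K$ when it is unrestricted.

**Modeling assumptions.** First, GPUs are always available and jobs are i.i.d., so it suffices to analyze one job. The epochs of a job may be dependent.

Second, unlike [1], we impose no minimum width. The upper bounds in Theorems 4.2 and 4.3 use this. All our lower bounds also hold with a minimum of one GPU, because their benchmarks never use less.

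## 4 How Far BOA Can Be Improved

### 4.1 The Cost of Pinning

We begin with the setting in which [1, Appendix D] measures its 5% loss: pinning with free rescaling.

**Theorem 4.1 (Pinned tables).** *Let $K>1$ and $H\ge2$. On $K$-related workloads with $r=0$, pinned tables are $(\alpha,\beta)$-competitive if and only if*
$$(m-1)\alpha+(K/m-1)\beta\ \ge\ K-1\qquad\text{for all }m\in[1,K].\tag{1}$$

At the same budget, the loss in JCT is exactly $K$. With $\alpha=\beta$, it is exactly $(1+\sqrt K)/2$. For any fixed $\beta$ it is $\Theta(K)$, as $m=2\beta$ shows. Appendix B gives the proof, whose lower bound persists for small $r>0$.

### 4.2 The Cost of Fixing Allocations in Advance

**Theorem 4.2 (Tables).**

*(a) On ordered workloads with at most $H$ types, tables are $(\alpha,\beta)$-competitive if and only if*
$$\frac H\alpha+\frac1\beta\le1 .$$

*(b) Fix $\beta>1$. On $K$-related workloads with any number of types, the least $\alpha$ is $(1+o(1))\frac{\beta}{\beta-1}\frac{\ln K}{\ln\ln K}$ as $K\to\infty$.*

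*Both lower bounds hold on related workloads with independent epochs, against an online benchmark.*

**Where the factor $H$ comes from.** Suppose each of $H$ epochs needs its own GPU type, and is usually short but occasionally very long. A table must migrate in every epoch, while an online policy can wait to see which epoch is long. Conversely, a table that always buys the fastest allocation at one fixed price visits each type at most once. Appendix C gives the proof.

### 4.3 The Best Online Policy

Define
$$n=\min\{H,\ 1+\lfloor\ln K\rfloor\},\qquad \Lambda=1+\ln n .$$

**Theorem 4.3 (Online policies).** *Consider workloads with at most $H$ types and $r>0$.*

*(a) On every $K$-ordered workload and for every benchmark, some online policy has $C\le C^*$ and $T=O(\Lambda)\,T^*$. The implied constant is absolute.*

*(b) For every fixed $\beta\ge1$, if online policies are $(\alpha,\beta)$-competitive on $K$-related workloads, then $\alpha=\Omega(\Lambda)$.*

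The upper bound does not depend on the number of epochs, the work distribution, the prices, or the rescaling time. By Theorem 4.2(a), tables have no bound in terms of $H$ at the same budget. Appendices D and E prove the two parts.

### 4.4 Without Monotonicity

**Theorem 4.4 (Unordered workloads).** *Let $0<\varepsilon\le1/4$ and let $\ell\ge2$ be a power of two. There is a workload with $\ell$ epochs and two equally priced types, whose speeds at equal width differ by a factor of at most $\frac{1+\varepsilon}{1-\varepsilon}$, on which online policies are $(\alpha,1)$-competitive only if*
$$\alpha\ge \varepsilon^2\log_2\ell\,/\,432 .$$

In the example (Appendix F), the better type drifts at every time scale. No trend is strong enough to justify a migration, but the trends add up for a clairvoyant policy.

## 5 Policy Design

Ladder has one parameter, the dollar value $\tau$ of a unit of JCT. Choose units so that $\tau=r=1$, and call time plus dollars the *charge*.

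Let $x$ be the work completed so far and $j(x)$ the current epoch, with epochs treated as half-open intervals. Define
$$b_A(x)=\frac{1+q(A)}{s_{j(x)}(A)},\qquad g=\min_A b_A,\qquad \phi_A=\ln\frac{b_A}{g},\qquad z(A)=\ln\frac{s_\ell(A)}{s_1(A)} .$$
Here $b_A$ is the charge per unit of work, $\phi_A$ measures how far $A$ is from the current best allocation, and $z(A)$ measures how much $A$ improves during training. In related workloads, $z$ is nondecreasing in width.

Since $b_A\to\infty$ as $k\to0$ or $k\to\infty$, the sublevel sets of $A\mapsto b_A(x)$ are compact. The minima and maxima we use therefore exist.

**Definition 5.1 (Ladder).** A job runs in *steps*. Each step has a level $i\ge0$, and the first has level 0.

1. A step of level $i\ge1$ chooses as its *target* an allocation $A$ of largest $z$ among those with $\phi_A\le2^{-i}$. It runs on $A$, with the width reduced if necessary so that the price is at most $2^i$.
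2. A step of level 0 runs a randomized experts algorithm over $n$ allocations of price 1 (Appendix D.1).
3. A step *succeeds* when $\int g\,dx$ over the step reaches $\Lambda4^i$. The next step has level $i+1$.
4. A step of level $i\ge1$ *fails* if $\phi_A$ exceeds $2\cdot2^{-i}$ before then. The next step has level $i-1$.

Ladder does not use the work distribution. The distribution is needed only to choose $\tau$, possibly at random, so that the budget is met.

**Where does the gain come from?** A benchmark that runs wide pays dollars to rescale, and one that runs narrow pays time. Once its time is weighted by $\alpha$, a benchmark stint with running charge $u$ leaves us a margin of order $\sqrt{\alpha u}$. The following property keeps Ladder's overhead within that margin.

**Lemma 5.2 (Few steps per level; informal version of Lemma D.4).** *While any fixed allocation stays within $O(2^{-i})$ of the best, Ladder takes only $O(1)$ steps of level $i$.*

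Ladder may rescale many times, but then any allocation held throughout those rescalings wastes enough to pay for them.

## 6 Conclusion

For related workloads with divisible GPUs, we have determined how much BOA loses by pinning jobs, how much it loses by fixing allocations in advance, and how much any online policy must lose.

These are worst-case results. The logarithmic lower bounds use very large $K$, Ladder's constant is large, and we have not evaluated it experimentally. We leave two questions open: how minimum widths affect the upper bounds, and whether Theorem 4.3(b), whose example has dependent epochs, holds with independent ones.

## A Common tools

Write $A[p]$ for the allocation with the same type as $A$ and price $p$.

**Lemma A.1 (Changing the price).** $1/s_j(A[p])\le\max\{1,q(A)/p\}/s_j(A)$.

*Proof.* Speed is nondecreasing in width, and speed per GPU is nonincreasing by concavity. ∎

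**Lemma A.2 (Pricing time).** *A family closed under random mixing is $(\alpha,\beta)$-competitive if and only if, for every benchmark and every $\tau>0$, the infimum of $C+\tau T$ over the family is at most $\beta C^*+\tau\alpha T^*$.*

*Proof.* Necessity is immediate. For sufficiency, let $S$ be the closure of the set of pairs that are coordinatewise at least some achievable $(T,C)$. This set is convex and upward closed. If $(\alpha T^*,\beta C^*)\notin S$, a linear functional with nonnegative coefficients strictly separates the point from $S$. Since $T,C\ge0$, the separation stays strict when both coefficients are increased slightly. Their ratio is then a value of $\tau$ that violates the hypothesis. ∎

**A chain of GPU types.** Two lower bounds use the following hardware. Take $U,V>1$ and $q>0$, and let $Q=UV$. For $h,j\in\{1,\dots,H\}$, set
$$v_h=V^{-h},\qquad c_h=qQ^{-h},\qquad\sigma_j(k)=\min\{k,Q^j\},\qquad r=1 .$$
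This is $Q^H$-related. The allocation $A_h=(h,Q^h)$ has price $q$. Call $U^j$ work one *unit* of epoch $j$. Since $\sigma_j(k)\le Q^j$ and $\sigma_j(k)\le k$:

- **(F1)** On type $h\ge j$, one unit takes time at least $V^{h-j}$.
- **(F2)** On type $h\le j$, one unit costs at least $qU^{j-h}$.

The allocation $A_h$ attains both bounds.

## B Proof of Theorem 4.1

**Sufficiency.** Scale prices so that $\tau=1$, and fix a class. Let $\Phi(a,b)=\min_h(a+bc_h)/v_h$. This function is concave, nondecreasing, and homogeneous.

In epoch $j$, the quantity $(\alpha+\beta q(A))/s_j(A)$ is minimized at some width $k_j\in[1,K]$. Put $\omega_j=\mathbb E[X_j]/\sigma_j(k_j)$ and $\Omega=\sum_j\omega_j$. Let $m=\sum_j\omega_jk_j/\Omega$ and $\theta=(m-1)/(K-1)$. The table that uses widths $k_j$ on the best single type has $T+C=\Omega\,\Phi(1,m)$.

By concavity, and then by $\Phi(a,b)\ge\min\{a,b/m\}\Phi(1,m)$,
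$$\begin{aligned}\alpha T^*+\beta C^*&\ge\sum_j\omega_j\Phi(\alpha,\beta k_j)\ge\Omega\big[(1-\theta)\Phi(\alpha,\beta)+\theta\,\Phi(\alpha,\beta K)\big]\\&\ge\Omega\,\Phi(1,m)\big[(1-\theta)\min\{\alpha,\beta/m\}+\theta\min\{\alpha,\beta K/m\}\big].\end{aligned}$$

It remains to show that the last bracket is at least 1. Condition (1) at its endpoints gives $\alpha,\beta\ge1$, so the second minimum is at least 1. If the first minimum is $\alpha$, we are done. Otherwise the bracket equals $\beta$ or $(1-\theta)\beta/m+\theta\alpha$, and the latter is at least 1 by (1). Average over classes and apply Lemma A.2.

**Necessity.** If (1) fails, then by continuity $\theta\alpha+(1-\theta)\beta/m<1$ for some $m\in(1,K)$. Take two epochs with works $1-\theta$ and $\theta K$, and speedups $\min\{k,1\}$ and $\min\{k,K\}$. The total work is $m$. The fast type has $(v,c)=(V,V/m)$ and the slow type has $(v,c)=(1,1/V)$.

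A job pinned to the fast type costs at least 1. A job pinned to the slow type takes time at least 1. So every pinned table has $T+C\ge1$.

The benchmark uses one fast GPU and then $K$ slow ones. As $V\to\infty$, its $\alpha T^*+\beta C^*$ tends to $\theta\alpha+(1-\theta)\beta/m<1$. By Lemma A.2, pinned tables are not $(\alpha,\beta)$-competitive. ∎

## C Proof of Theorem 4.2

### C.1 Upper bounds

Fix a price $p$. Suppose each class has a menu of at most $\nu$ allocations of price $p$ such that, for every $A$, some entry $M$ satisfies
$$s_j(M)\ge\min\{1/\nu,\ p/q(A)\}\,s_j(A)\qquad\text{for all }j.\tag{2}$$

Sort the menu by $z$, and in each epoch use the last of the fastest entries. Later entries gain on earlier ones, so this choice never moves backward. There are therefore at most $\nu$ stints.

By (2), work on which the benchmark runs for time $t$ at price $q$ takes the table at most $\nu t+qt/p$. The benchmark also pays for at least one rescaling. Hence
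$$T\le\nu T^*+C^*/p,\qquad C=pT .$$
Choosing $p=(\beta-1)C^*/(\nu T^*)$ gives $C\le\beta C^*$ and $T\le\frac{\nu\beta}{\beta-1}T^*$.

For (a), take all allocations of price $p$. Lemma A.1 gives (2) with $\nu=H$.

For (b), let $\nu\ge3$ be the least integer with $\nu^{\nu-2}\ge K$, so $\nu\sim\ln K/\ln\ln K$. Group the types by $k_h=p/c_h$ into the ranges $(0,1]$ and $[K,\infty)$, and $\nu-2$ intermediate ranges of ratio at most $\nu$. From the top group keep a type with largest $v_h$. From every other group keep one with largest $v_hk_h$.

Let $A=(h,k)$, and let $M=(h',k_{h'})$ represent the group of $h$. Note that $k_h/k=p/q(A)$.

- In the top group, $s_j(M)=v_{h'}\sigma_j(K)\ge s_j(A)$.
- In the bottom group, $s_j(M)=v_{h'}k_{h'}\ge v_hk_h\ge(k_h/k)s_j(A)$.
- Otherwise $v_{h'}\ge v_h/\nu$, so $s_j(M)\ge v_{h'}\min\{1,k_{h'}/k\}\sigma_j(k)\ge\min\{1/\nu,k_h/k\}s_j(A)$.

This proves (2).

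### C.2 Lower bounds

Let $\beta>1$ and $0<\delta<1$. Put $w=(\beta-1)^{-2}$, $G=(1+\sqrt w)^2$, and $t=\delta/H$. Use the chain of Appendix A with
$$q=w/t,\qquad V=G/t,\qquad U=G/(w\delta).$$
Epoch $j$ has $\gamma+t\xi_j/\eta$ units, where $\gamma>0$ and the $\xi_j$ are independent Bernoulli($\eta$) variables. Its mean is at least $t$ units.

Fix a deterministic table. Each epoch $j$ contributes at least $G$ to $T+C$:

- On a type $h>j$, its expected time is at least $Vt=G$ by (F1).
- On a type $h<j$, its expected cost is at least $qUt\ge G$ by (F2).
- On type $j$ at price $p$, its expected cost is at least $w$, so its expected running time is at least $w/p$. The rescaling that opens its stint adds $1+p$. The sum is at least $1+w+2\sqrt w=G$.

No rescaling is counted twice, because the third case uses a different type for each $j$. So every table, randomized or not, has $T+C\ge HG$.

The benchmark starts on one GPU of type $H$, whose price is at most $q/Q\le\delta w$. It moves to $A_j$ whenever epoch $j$ has not ended after $\gamma$ units. This policy is online. As $\gamma\to0$ and then $\eta\to0$, we get $T^*\to1+\delta$ and $\limsup C^*\le(H+\delta)w$. Lemma A.2 now gives
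$$(1+\delta)(\alpha+\beta Hw)\ge HG .$$

Since $G-\beta w=\beta/(\beta-1)$, letting $\delta\to0$ proves (a) for $\beta>1$. Letting $\beta\downarrow1$ then rules out $\beta=1$.

For (b), take $\delta=1/\ln H$, so that $\alpha\ge(1-o(1))H\beta/(\beta-1)$ and $Q=O(H\ln^2H)$. The largest $H$ with $Q^H\le K$ is $(1+o(1))\ln K/\ln\ln K$. ∎

## D Proof of Theorem 4.3(a)

Fix $\tau$, a class, and a realization of the job's works, and use the units of Section 5. The levels and boundaries of Ladder's steps are then deterministic. There are finitely many steps, because failures occur only at epoch boundaries and each success consumes at least $\Lambda$ of $\int g$.

Since the workload is ordered,
$$z(A)\le z(B)\quad\Longrightarrow\quad\phi_B-\phi_A\text{ is nonincreasing in }x.\tag{3}$$

### D.1 Level 0

If $n=H$, the menu consists of all allocations of price 1. Otherwise, note that their $z$-values span at most $\ln K$. Split this span into $n$ intervals of length at most 1, and from each nonempty interval keep the allocation that is fastest in epoch 1. Repeat entries if needed so that there are exactly $n$.

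For any allocation $B$, Lemma A.1 gives $b_{B[1]}\le2b_B$. If $M$ represents $B[1]$, then $s_j(M)/s_j(B[1])$ is monotone, at least 1 at $j=1$, and at least $1/e$ at $j=\ell$. Hence $b_M\le6b_B$ everywhere.

Ladder keeps a distribution $\pi$ on the menu. It is initially uniform and changes only during level-0 steps, according to
$$\frac{d\pi_M}{dx}=-b_M\pi_M+\frac{\bar b}{2}\Big(\pi_M+\frac1n\Big),\qquad\bar b=\sum_M\pi_Mb_M .$$

Each level-0 step opens on an entry drawn from $\pi$. While on entry $M$, Ladder redraws its entry at rate $b_M$ per unit of work, from the distribution $(\pi+1/n)/2$. The displayed equation is the forward equation of this Markov chain, so the current entry has law $\pi$. A redraw has charge at most 2. Apart from the opening rescaling, the expected charge per unit of work is therefore at most $3\bar b$.

Define
$$f=3\bar b+6g\ \text{ at level }0,\qquad f=(1+13\cdot2^{-i})\,g\ \text{ at level }i\ge1 .$$
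Let $Z$ be the union of the level-0 steps.

**Lemma D.1.** *For every interval $I$ and allocation $B$, $\int_{I\cap Z}f\le42\int_{I\cap Z}b_B+6\Lambda$.*

*Proof.* On $Z$ we have $\frac d{dx}\ln(\pi_M+1/n)\ge\bar b/2-b_M$. This logarithm is constant off $Z$, and its range has length at most $\ln(n+1)\le\Lambda$. So $\int_{I\cap Z}\bar b\le2\int_{I\cap Z}b_M+2\Lambda$. Now choose $M$ with $b_M\le6b_B$, and use $g\le b_B$. ∎

### D.2 Ladder's total charge

**Lemma D.2.** *Ladder's expected charge is at most $2+\int f$.*

*Proof.* Opening a level-$i$ step has charge at most $2^{i+1}$, which is 2 for the first step. Every later step follows a success or a failure. Since Ladder starts at level 0, it has no more failures at level $i+1$ than successes at level $i$.

All later openings are therefore covered by assigning $2^{i+2}+2^{i+1}=6\cdot2^i$ to each success at level $i$. This amount is at most $6\cdot2^{-i}\int g$ over the successful step.

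At level $i\ge1$, write $\rho=2^{-i}\le1/2$. By Lemma A.1, the running charge per unit of work is at most
$$(1+\rho)b_A\le e^{3\rho}g\le(1+7\rho)g .$$
Adding the two contributions, and using the bound $3\bar b$ at level 0, gives $f$. ∎

### D.3 Structural lemmas

Fix an allocation $B$, and define
$$\phi^-=\sup_{z(A)\le z(B)}(\phi_B-\phi_A),\qquad\phi^+=\sup_{z(A)\ge z(B)}(\phi_B-\phi_A).$$
By (3), $\phi^-$ is nonincreasing and $\phi^+$ is nondecreasing. Since $\phi_B=\max\{\phi^-,\phi^+\}$, the function $\phi_B$ is *valley-shaped*: first nonincreasing, then nondecreasing.

**Lemma D.3 (Failures move every allocation).** *With at most one exception over the whole job, a step of level $i$ that starts at $x$ and fails at $x'$ has $|\phi_B(x')-\phi_B(x)|>2^{-i}$.*

*Proof.* Let $O_x$ be a minimizer of $b_A(x)$ with largest $z$. By (3), no allocation of smaller $z$ is strictly better than $O_x$ after $x$. So $z(O_x)$ is nondecreasing in $x$.

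Let $A$ be the step's target, and write $O=O_{x'}$ and $\rho=2^{-i}$. The difference $\phi_A-\phi_O$ is at most $\rho$ at $x$ and exceeds $2\rho$ at $x'$. By (3), $z(O)>z(A)$. The choice of $A$ then implies $\phi_O(x)>\rho$. There are three cases.

- If $z(B)\le z(A)$, then (3) gives $\phi_B(x')-\phi_B(x)\ge\phi_A(x')-\phi_A(x)>\rho$.
- If $z(B)\ge z(O)$, then (3) gives $\phi_B(x')-\phi_B(x)\le\phi_O(x')-\phi_O(x)<-\rho$.
- Otherwise $z(O_x)\le z(A)<z(B)<z(O_{x'})$. By monotonicity, this holds for at most one step. ∎

**Lemma D.4 (Few steps per level).** *For each $i\ge0$, at most 55 steps of level $i$ meet the set $J_i=\{x:\phi_B(x)<13\cdot2^{-i}\}$.*

*Proof.* Since $\phi_B$ is nonnegative and valley-shaped, $J_i$ is an interval on which $\phi_B$ has total variation at most $26\cdot2^{-i}$.

Let $S_1,\dots,S_m$ be the level-$i$ steps that meet $J_i$, in order. For $2\le a\le m-1$, the closed stretch from the start of $S_a$ to the start of $S_{a+1}$ lies in $J_i$. This stretch contains a failed step: either $S_a$ fails, or it succeeds and Ladder returns to level $i$ by failing at level $i+1$.

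By Lemma D.3, at least $m-3$ of these distinct failures change $\phi_B$ by more than $2^{-i-1}$. Hence $m-3\le52$. ∎

**Lemma D.5 (Square-root regret).** *There is an absolute constant $c$ such that, for every interval $I$ and with $u=\int_Ib_B$,*
$$\int_If\le u+c\Lambda+c\sqrt{\Lambda u}.$$

*Proof.* At level $i\ge1$, we have $f>b_B$ only on $J_i$, and there $f-b_B\le13\cdot2^{-i}g$. By Lemma D.4, the integral of $g$ over the level-$i$ part of $I\cap J_i$ is at most $\min\{55\Lambda4^i,u\}$. Summing two geometric series,
$$\int_{I\setminus Z}(f-b_B)\le13\sum_{i\ge1}\min\{55\Lambda2^i,\ u2^{-i}\}\le52\sqrt{55\Lambda u}.$$

For level 0, split $I$ into three intervals, some possibly empty. Let $I_1$ be the initial part where $\phi^-\ge4$. Let $I_3$ be the final part of the remainder where $\phi^+\ge4$. Let $I_2$ be the rest.

Since $e^4>42$, in the last epoch meeting $I_1$ some $B'$ with $z(B')\le z(B)$ has $b_{B'}\le b_B/42$. By (3), this inequality holds throughout $I_1$. Lemma D.1, applied to $B'$, gives $\int_{I_1\cap Z}(f-b_B)\le6\Lambda$. The same bound holds for $I_3$, using its first epoch and $z(B')\ge z(B)$.

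On $I_2\subseteq J_0$ we have $b_B\le e^4g$. Lemmas D.1 and D.4 give $\int_{I_2\cap Z}f\le42e^4\cdot55\Lambda+6\Lambda$. Adding these bounds proves the lemma. ∎

### D.4 Meeting the budget

Set $\alpha=1+(c^2+c+2)\Lambda$. Suppose a benchmark stint runs on $B$ at price $q$ for time $t$, covering the interval $I$. Then $u=\int_Ib_B=(1+q)t$. The stint's contribution to $\alpha T^*+C^*$ is
$$\begin{aligned}(\alpha+q)(1+t)&=u+(\alpha-1)+\big[(\alpha-1)t+(1+q)\big]\\&\ge u+(\alpha-1)+2\sqrt{(\alpha-1)u}\ \ge\ 2+\int_If ,\end{aligned}$$
where the last step is Lemma D.5.

Sum over stints, apply Lemma D.2, and take expectations. In the original units, Ladder with parameter $\tau$ satisfies $C+\tau T\le C^*+\tau\alpha T^*$. By Lemma A.2, mixtures of Ladder policies are $(\alpha,1)$-competitive.

It remains to remove the slack $\delta$ from the budget. Since $r>0$,
$$C^*>\mathbb E\sum_jX_j\inf_A\frac{q(A)}{s_j(A)} .$$
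Tables with small widths approach the right side, because $q/s_j$ is nondecreasing in width and their rescaling costs vanish. So some table has cost below $C^*$ and finite $T$. Use this table with a small probability, and take $\delta$ much smaller still. The resulting online policy has $C\le C^*$ and $T\le(\alpha+1)T^*$. ∎

## E Proof of Theorem 4.3(b)

Fix $d\ge1$. Let $R_0=0$ and $R_{i+1}=4R_i+2$. Use the chain of Appendix A with $2R_d+1\le2\cdot4^d$ types and
$$q=1/\beta,\qquad U=V=4\beta^2(d+1)^2 .$$

We mark $d+1$ epochs $j_d<\dots<j_0$. Let $j_d=R_d+1$. Given $j_{i+1}$, an independent fair coin sets
$$j_i=j_{i+1}+R_i+1\qquad\text{or}\qquad j_i=j_{i+1}+3R_i+2 .$$
Let $I_i=[j_i-R_i,\ j_i+R_i]$. The two candidates for $I_i$ are disjoint subsets of $I_{i+1}$. Epoch $j_i$ has $V^{-R_i-1/2}$ units, and every unmarked epoch has $\gamma>0$ units.

**Online policies.** By (F1) and (F2), running all of epoch $j_i$ on a type outside $I_i$ adds at least $\sqrt V/\beta\ge1$ to time plus cost.

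When epoch $j_{i+1}$ ends, the type held by an online policy is independent of the coin for $j_i$. With probability at least $1/2$, this type lies outside $I_i$. In that case, by the end of epoch $j_i$ the policy has either rescaled or run the whole epoch on that type. Either way it pays at least 1. These $d$ periods are disjoint, so $T+C\ge d/2$.

**The benchmark.** The benchmark holds $A_{j_0}$ throughout. Since $j_0\in I_i$ for every $i$, each marked epoch takes time at most $V^{-1/2}$, for a total of at most $1/2$. For small $\gamma$, therefore, $T^*\le2$ and $C^*=T^*/\beta$. Lemma A.2 gives
$$\alpha\ge d/4-1 .$$

The example is admissible whenever $2\cdot4^d\le H$ and $8\cdot4^d\ln(2\beta(d+1))\le\ln K$. For fixed $\beta$ and large $n$, this allows $d=\Omega(\log n)$. For bounded $n$, the bound $\alpha\ge1$ suffices. ∎

## F Proof of Theorem 4.4

Let $N=\ell/2=2^d$ and $r=1$. We may assume $1\le\alpha\le N$, since otherwise there is nothing to prove.

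The types are $y\in\{-1,+1\}$, each with price 1. Put $\chi=1$ in odd epochs and $\chi=-1$ in even epochs. The speed of $k$ GPUs of type $y$ is $\min\{k,N\}/(1+\varepsilon y\chi)$.

Round $t\in\{1,\dots,N\}$ consists of two epochs with works $(1+\mu_t)/2$ and $(1-\mu_t)/2$, where
$$\mu_t=\frac14\sum_{i=0}^d2^{-i/2}\,\xi_{i,\lceil t/2^i\rceil}$$
and the $\xi$'s are independent uniform signs. Thus $|\mu_t|<1$, each round has work 1, and $\chi$ integrates to $\mu_t$ over round $t$. Each sign at scale $i$ affects one *block* of $2^i$ rounds.

**Online policies.** Consider an online policy with finite $T+C$, and let $y(x)$ be its type at work position $x$. A stint that does work $u$ at price $p$ spends at least $m=\int(1+\varepsilon y\chi)\ge(1-\varepsilon)u$ while running. Its time plus cost is at least $(1+p)(1+m/p)\ge1+m+2\sqrt m$. Hence
$$T+C\ge N+\varepsilon\,\mathbb E\!\int y\chi+\mathbb E\sum_{\text{stints}}\Big(1+2\sqrt{(1-\varepsilon)u}\Big).\tag{4}$$

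Over a round in which $y$ is constant, $\int y\chi=\int y\mu$. Over any other round the two integrals differ by at most 2, and a stint begins in that round. So $\int y\chi\ge\int y\mu-2\,\#\{\text{stints}\}$.

For a block at scale $i$, let $y^\circ$ be the type used just before the block, or $+1$ if the block is first. Then $y^\circ$ is independent of the block's sign, so their product has mean zero. Moreover,
$$\int_{\text{block}}|y-y^\circ|\le2\sum\min\{u,2^i\},$$
where the sum is over stints whose work begins in the block. Summing over blocks and scales,
$$\mathbb E\!\int y\mu\ge-\frac12\,\mathbb E\sum_{\text{stints}}\sum_i2^{-i/2}\min\{u,2^i\}\ge-\frac72\,\mathbb E\sum_{\text{stints}}\sqrt u .$$

For $\varepsilon\le1/4$, we have $2\varepsilon\le1$ and $\frac72\varepsilon\le2\sqrt{1-\varepsilon}$. So (4) gives $T+C\ge N$.

**The benchmark.** The sum $D=\sum_t\mu_t$ is a weighted sum of independent signs with $\mathbb ED^2=(d+1)N/16$. Since $\mathbb ED^4\le3(\mathbb ED^2)^2$, Hölder's inequality gives $\mathbb E|D|\ge\sqrt{(d+1)N/48}$.

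The benchmark runs the whole job on the better type at width $p=\sqrt{\alpha N}\in[1,N]$. Then
$$\alpha T^*+C^*=(\alpha+p)\Big(1+\frac{N-\varepsilon\,\mathbb E|D|}{p}\Big)\le N-\varepsilon\,\mathbb E|D|+3\sqrt{\alpha N}.$$
By Lemma A.2, the right side must be at least $N$. Therefore $\alpha\ge\varepsilon^2(d+1)/432$, and $d+1=\log_2\ell$. ∎
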